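\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,url,enumerate,xcolor}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\usepackage[colorlinks=true,citecolor=black!70!blue,urlcolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand*{\eps}{\tilde{\epsilon}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\ind}{\mathbf{1}}

\begin{document}
\title{A sharp comparison of prior and noise rules out a bias of screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how small independent additive noise must be, relative to the variable of interest, to exclude the bias of screening found by \cite{LL} (LL), \cite{CH} (CH) and \cite{H}.
Call screening unbiased if a stricter cutoff always improves the accepted pool in the sense of first order stochastic dominance.
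Fix any prior and any nonconstant noise. Screening is unbiased for this pair, and for all more dispersed priors and less dispersed noises, if and only if the largest hazard rate of the prior is at most the smallest slope of the log-odds of the noise cdf.

A similar comparison covers conditioning on the signal itself. A noise yields monotone posteriors under some prior that has a positive continuous pdf with monotone tails if and only if it satisfies Cheeger's isoperimetric inequality.
At the other extreme, a single noise creates the LL bias in conditional expectations for every nonconstant integrable variable of interest.
\end{abstract}

\section{Introduction}

\cite{LL} (LL) show that raising the cutoff on a noisy score can lower the expected quality of those who pass, whatever the bounded distribution of quality.
\cite{CH} (CH) find, for each bounded support, a noise under which the posterior after a lower score first order stochastically dominates (FOSDs) the posterior after a higher one.
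\cite{H} connects the two results, carries the FOSD reversal over to cutoffs, and treats priors bounded on one side.
These papers start from a prior and design a noise against it. A decision maker faces the opposite problem of recognizing when no such noise is present.

The classical guarantee restricts the shape of the noise. Posteriors increase in the signal under every prior when the noise pdf is log-concave \citep{Milgrom}, and cutoffs behave well under every prior when the noise has an increasing hazard rate. An arbitrarily small amount of contamination can destroy either property. The present note replaces shape by size.
Let $\rho$ be the largest hazard rate of the prior, and $\kappa$ the smallest slope of the log-odds of the noise cdf. If
\[
\rho\leq\kappa,
\]
then every increase in the cutoff FOSD-improves the accepted pool. The noise may be skewed or multimodal, and may have atoms.
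Theorem~\ref{thm:main} shows that, for an arbitrary prior and nonconstant noise, this inequality is also necessary if the guarantee is to survive making the noise less dispersed and the prior more dispersed. The theorem further identifies $\kappa/\rho$ as the best exponent in a bound on the size of the bias. Bounded and normal priors have $\rho=\infty$, but exponential, Pareto and lognormal ones have $\rho<\infty$.

Theorem~\ref{thm:signal} gives the corresponding condition, again with the best constant, for conditioning on the signal realization when the prior has a Lipschitz log-density.
It leads to a counterpart of Milgrom's theorem with the quantifier on the prior changed from ``every'' to ``some''. Among priors having a positive continuous pdf with monotone tails, at least one makes posteriors monotone iff $\kappa>0$ (Theorem~\ref{thm:cheeger}). This condition is Cheeger's inequality on the line \citep{BH}.

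Two further results hold the noise fixed. For priors with an independent exponential component, the classical condition is needed only for the sum of that component and the noise (Corollary~\ref{cor:exp}).
Theorem~\ref{thm:universal} takes the exchange of quantifiers in \cite{H} to its limit for conditional expectations: one noise produces the LL bias for all nonconstant integrable variables, bounded or not. Any such noise has an infinite first absolute moment.

The unbiasedness studied here is the right-tail increasing property of \cite{EP}. Monotonicity of a summand in the sum goes back to \cite{Efron65}, and \cite{SW} and \cite{PN} extend it to dependent summands.
\cite{Dawid}, \cite{Kwa} and \cite{Gui} show that an extreme score becomes uninformative when the noise is heavy-tailed relative to the prior.
\cite{Lehmann} and \cite{LL22} use dispersion to rank noises, and \cite{LS} rescale a given noise. These three papers compare different signals, whereas here different cutoffs on one signal are compared.
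The idea that a distribution with a small logarithmic derivative is diffuse enough to generate FOSD appears in \cite{MPST} for background risk.
The comparison of $\rho$ with $\kappa$ appears to be new.

Cutoffs are the subject of Section~\ref{sec:cutoff} and signal realizations of Section~\ref{sec:signal}. Section~\ref{sec:exp} turns to exponential and normal priors, and Section~\ref{sec:universal} to noise that causes a nonmonotonicity regardless of the prior.

\section{Comparing the prior with the noise}
\label{sec:cutoff}

As in \cite{H}, the variable of interest is $X$, with cdf $F_X$, and the signal is $Z=X+\eps$. The noise $\eps$ is independent of $X$ throughout. Its cdf is $G$, and $g=G'$ wherever the derivative exists, so $\eps$ need not have a pdf.
The terms increasing, decreasing and FOSD are meant weakly, and $\E[Y;A]:=\E[Y\ind_A]$.

Screening is \emph{unbiased} if $F_{X|Z}(\cdot|Z\geq b_2)$ FOSDs $F_{X|Z}(\cdot|Z\geq b_1)$ whenever $b_1<b_2$ and $\Pr(Z\geq b_2)>0$. Equivalently, no bounded increasing function of $X$ exhibits the LL bias. Unbiasedness also excludes the LL bias for $X$ itself if $X$ is integrable.

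Let $\rho(X)\in(0,\infty]$ be the least $r$ such that
\begin{align}
\label{rho}
\Pr(X\geq x+\Delta)\geq e^{-r\Delta}\Pr(X\geq x)\quad\text{for all }x\text{ and }\Delta>0,
\end{align}
with $\rho(X)=\infty$ if there is no such $r$. If $X$ has a pdf and is unbounded above, then $\rho(X)$ is the essential supremum of the hazard rate $f_X/(1-F_X)$, and otherwise $\rho(X)=\infty$. For the noise, define
\begin{align*}
\kappa(\eps):=\operatorname*{ess\,inf}_{t:\,0<G(t)<1}\ \frac{g(t)}{G(t)[1-G(t)]}.
\end{align*}
This number is finite unless $\eps$ is constant, and $\kappa(c\eps)=\kappa(\eps)/|c|$ for $c\neq0$. Table~\ref{tab:indices} lists examples.

\begin{table}[h!]
\centering
\caption{The indices of some distributions. The index $d$ is defined in Section~\ref{sec:signal}.}
\label{tab:indices}
\begin{tabular}{lccc}
\hline
Distribution & $\rho$ (as prior) & $d$ (as prior) & $\kappa$ (as noise)\\
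\hline
Logistic, scale $s$ & $1/s$ & $2/s$ & $1/s$\\
Exponential, rate $h$ & $h$ & -- & $h$\\
Pareto, index $a$, minimum $x_0$ & $a/x_0$ & -- & $0$\\
Cauchy, scale $s$ & $\leq 1/s$ & $2/s$ & $0$\\
Finite mixture of normals & $\infty$ & $\infty$ & $>0$\\
Interval support, pdf $\geq c>0$ on it & $\infty$ & -- & $\geq 4c$\\
\hline
\end{tabular}
\end{table}

One random variable is \emph{more dispersed} than another if any two of its quantiles are at least as far apart as the same quantiles of the other \citep{BL}.
The inequality $\rho(X)\leq r$ says that all difference quotients of $-\ln(1-F_X)$ are at most $r$. The inequality $\kappa(\eps)\geq k$ says that all difference quotients of $\ln\frac{G}{1-G}$ on $\{0<G<1\}$ are at least $k$.
Passing to inverse functions, the former means that $X$ is more dispersed than an exponential variable with rate $r$, and the latter (for $k>0$) that $\eps$ is less dispersed than a logistic variable with scale $1/k$. Thus both indices decrease as dispersion increases.

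The noise index enters the proofs through the following lemma.

\begin{lemma}
\label{lem:decay}
Let $\beta\geq0$, let $k\in[0,\kappa(\eps)]$ be finite, and define $K_\beta(s):=\E[e^{-\beta\eps};\eps\geq s]$. Then for $s_1<s_2$,
\[
K_\beta(s_2)\leq K_\beta(s_1)\exp\left(-k\int_{s_1}^{s_2}G(s)ds\right).
\]
\end{lemma}
\begin{proof}
Assume $K_\beta(s_2)>0$, as otherwise there is nothing to prove. Then $G<1$ on $[s_1,s_2)$, and $-\ln K_\beta$ is finite and increasing on $[s_1,s_2]$. For almost every $s$ in this interval, its derivative is
\[
\frac{e^{-\beta s}g(s)}{K_\beta(s)}\geq\frac{g(s)}{1-G(s)}\geq kG(s).
\]
The increment of an increasing function is at least the integral of its derivative.
\end{proof}

Given a quality level $w$, denote the masses of the low and the high types who pass the cutoff $b$ by
\[
L(b):=\Pr(X\leq w,\ Z\geq b),\qquad U(b):=\Pr(X>w,\ Z\geq b).
\]
For $\theta>0$, consider the property
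\begin{align}
\label{theta}
L(b_2)\,U(b_1)^{\theta}\leq L(b_1)\,U(b_2)^{\theta}\quad\text{for all }w\text{ and }b_1<b_2.
\end{align}
In words, if tightening the cutoff retains a fraction $a$ of the accepted high types, then it retains at most a fraction $a^\theta$ of the accepted low types. Unbiasedness is the case $\theta=1$.

\begin{thm}
\label{thm:main}
Fix any $X$ and any nonconstant $\eps$. Screening is unbiased for every independent pair $(X',\eps')$ in which $X'$ is more dispersed than $X$ and $\eps'$ is less dispersed than $\eps$ if and only if $\rho(X)\leq\kappa(\eps)$.
More generally, for each $\theta>0$, all these pairs satisfy~(\ref{theta}) if and only if $\theta\rho(X)\leq\kappa(\eps)$.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Let $r=\rho(X)$ and $k=\kappa(\eps)$, with $\theta r\leq k<\infty$. Each pair in the theorem has $\rho(X')\leq r$ and $\kappa(\eps')\geq k$. Only these two inequalities are used, so drop the primes. Fix $w$ and $b_1<b_2$, and set
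\[
J:=\int_{b_1}^{b_2}G(b-w)db.
\]

A type $x$ passes the cutoff $b$ with probability $K_0(b-x)$. If $x\leq w$, then $G(b-x)\geq G(b-w)$, so Lemma~\ref{lem:decay} gives $K_0(b_2-x)\leq e^{-kJ}K_0(b_1-x)$. Integrating over $x\leq w$,
\begin{align}
\label{low}
L(b_2)\leq e^{-kJ}L(b_1).
\end{align}

By~(\ref{rho}), $X$ is atomless and unbounded above. Hence $U(b)=\E[\phi_b(\eps)]>0$, where
\[
\phi_b(t):=\Pr\left(X\geq\max\{w,b-t\}\right).
\]
For $\Delta>0$, (\ref{rho}) implies $0\leq\phi_b(t)-\phi_{b+\Delta}(t)\leq r\Delta\phi_b(t)$. The difference is zero if $t>b+\Delta-w$. Therefore
\[
0\leq U(b)-U(b+\Delta)\leq r\Delta\,\E[\phi_b(\eps);\eps\leq b+\Delta-w]\leq r\Delta\,U(b)\,G(b+\Delta-w).
\]
The last step holds because $\phi_b$ is increasing and the indicator is decreasing in $\eps$, so their covariance is nonpositive. Thus $U$ is Lipschitz, with $(\ln U)'(b)\geq-rG(b-w)$ almost everywhere, and
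\begin{align}
\label{high}
U(b_2)\geq e^{-rJ}U(b_1).
\end{align}
As $\theta r\leq k$, inequalities~(\ref{low}) and~(\ref{high}) yield~(\ref{theta}).

\emph{Necessity.} Suppose $\theta\rho(X)>\kappa(\eps)$. Choose $r\in(0,\rho(X))$ and a point $t$ at which $G$ is differentiable, such that $q:=G(t)\in(0,1)$ and
\begin{align}
\label{gap}
\frac{g(t)}{1-q}<\theta rq.
\end{align}
Let $\eps':=\max\{\eps-t,0\}$. It is less dispersed than $\eps$ and equals zero with probability $q$.

Because $r<\rho(X)$, inequality~(\ref{rho}) fails on some interval $[x,x+\Delta]$. It then fails on one of the two halves, so $\Delta$ can be taken arbitrarily small, with $x$ depending on $\Delta$. Writing $u:=\Pr(X<x)$ and $v:=\Pr(X<x+\Delta)$, the failure means that $u<1$ and $\frac{v-u}{1-u}>1-e^{-r\Delta}$. Pick $\eta\in(0,v-u)$ so small that $\frac{v-u-\eta}{1-u-\eta}>1-e^{-r\Delta}$.
Let $Q$ be the quantile function of $X$, let $V$ be uniform on $(0,1)$ and independent of $\eps$, and for $M>0$ define
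\[
X':=Q(V)-2\Delta\ind_{\{V\leq u+\eta\}}-M\ind_{\{V\leq u\}}.
\]
This only widens the gaps between quantiles, so $X'$ is more dispersed than $X$. Take $w=x-\Delta$, $b_1=x$ and $b_2=x+\Delta$, and compute $L$ and $U$ for $(X',\eps')$.

The high types are those with $V>u+\eta$. All of them pass $b_1$, and those with $V<v$ and $\eps'=0$ fail $b_2$. Hence
\[
\left(\frac{U(b_2)}{U(b_1)}\right)^\theta\leq\left(1-q(1-e^{-r\Delta})\right)^\theta=1-\theta rq\Delta+o(\Delta).
\]
A low type with $u<V\leq u+\eta$ has $X'=x-s$ for some $s\in(\Delta,2\Delta]$. By differentiability of $G$ at $t$, the ratio of its probabilities of passing $b_2$ and $b_1$ is
\[
\frac{\Pr(\eps\geq t+s+\Delta)}{\Pr(\eps\geq t+s)}=1-\frac{g(t)}{1-q}\Delta+o(\Delta),
\]
uniformly in $s$, and both probabilities are positive for small $\Delta$. The remaining low types pass $b_1$ with probability at most $\Pr(\eps\geq t+M)$, which vanishes as $M\to\infty$. The $o(\Delta)$ terms can be bounded independently of $x$, $\eta$ and $M$. By~(\ref{gap}), taking first $\Delta$ small and then $M$ large gives $L(b_2)/L(b_1)>(U(b_2)/U(b_1))^\theta$.
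\end{proof}

The intuition is that the two groups drop out for different reasons. Low types leave at least as fast as the hazard rate of the noise, which is at least $\kappa G(b-w)$. High types leave no faster than the prior thins out, and only those whose noise is below $b-w$ are at risk, so their exit rate is at most $\rho G(b-w)$. The factor $G(b-w)$ is common to both rates, which is why the shape of the noise does not matter.

The bias constructed in the necessity part is a strict fall in $\Pr(X'>w|X'+\eps'\geq b)$ as $b$ rises. It need not be a fall in the conditional mean, or a complete FOSD reversal as in \cite{H}.

The next corollary shows that the same threshold is exact when the prior is known and only the noise is uncertain.

\begin{cor}
\label{cor:fixed}
Let $X$ be atomless and $h\in(0,\infty)$. Screening is unbiased for every noise with $\kappa(\eps)\geq h$ if and only if $\rho(X)\leq h$.
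\end{cor}
\begin{proof}
Sufficiency follows from~(\ref{low}) and~(\ref{high}) with $r=k=h$. If $\rho(X)>h$, then $a:=\Pr(X\geq b_2|X\geq b_1)<e^{-h(b_2-b_1)}$ for some $b_1<b_2$. W.l.o.g.\ $F_X(b_1)>0$. Otherwise raise $b_1$ to the bottom of the support, which preserves the strict inequality, and then slightly further, using the continuity of $F_X$.
Let $\eps$ be zero with probability $q<1$ and exponential with rate $h$ otherwise, so that $\kappa(\eps)=h$. For $w=b_1$,
\[
L(b_2)/L(b_1)=e^{-h(b_2-b_1)},\qquad U(b_2)/U(b_1)\leq qa+1-q.
\]
The second ratio is smaller than the first for $q$ near $1$.
\end{proof}

The condition $\rho\leq\kappa$ also covers repeated screening and selection by rank.

\begin{cor}
\label{cor:stages}
(i) Let $X,\eps_1,\dots,\eps_n$ be independent, with $\rho(X)\leq\kappa(\eps_i)<\infty$ for all $i$. The distribution of $X$ conditional on $X+\eps_i\geq b_i$ for all $i$ increases in each $b_i$ in the FOSD order.

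(ii) Let $\rho(X)\leq\kappa(\eps)<\infty$. From $n>j$ independent copies of $(X,Z)$, select the $j$ with the highest signals. The distribution of $X$ for a uniformly drawn selected copy increases in $n$ in the FOSD order.
\end{cor}
\begin{proof}
(i) Conditioning on all tests except the $i$th multiplies $f_X$ by an increasing function $a\geq0$. Because $\int_x^\infty af_X\geq a(x)[1-F_X(x)]$, the hazard rate does not rise. Apply Theorem~\ref{thm:main} to the updated prior and $\eps_i$.

(ii) The signal is atomless. Conditional on the $(j+1)$th highest signal being $b$, a selected copy has the cdf $F_{X|Z}(\cdot|Z\geq b)$. An extra copy can only raise the $(j+1)$th highest signal.
\end{proof}

\section{Conditioning on the signal realization}
\label{sec:signal}

CH condition on $Z=z$ instead of $Z\geq b$. Posteriors are \emph{monotone} if $F_{X|Z}(\cdot|z_2)$ FOSDs $F_{X|Z}(\cdot|z_1)$ for all $z_1<z_2$. This property implies unbiasedness, and makes a cutoff rule optimal for every bounded increasing payoff from acceptance.

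In this section, the noise is arbitrary and $X$ has a bounded, positive and continuous pdf $f_X$. Then $f_Z(z)=\E[f_X(z-\eps)]$ is positive and continuous, and for every $z$ the posterior is given by
\[
\Pr(X\in A|z)=\E[f_X(z-\eps);z-\eps\in A]/f_Z(z).
\]
If $\ell:=\ln f_X$ is locally Lipschitz, then define the total fall of its slope as
\[
d(X):=\sup\{\ell'(x)-\ell'(y):\ x<y,\ \ell\text{ is differentiable at }x\text{ and }y\}.
\]
Integrability of $f_X$ forces $\ell'$ to take positive values arbitrarily far to the left and negative values arbitrarily far to the right. So $d(X)$ is finite iff $\ell$ is Lipschitz.

The first part of the following theorem is the analogue of $\rho\leq\kappa$. The other two parts show that neither side of the comparison can be relaxed.

\begin{thm}
\label{thm:signal}
Let $\ln f_X$ be locally Lipschitz and $h\in(0,\infty)$.
\begin{enumerate}[(i)]
\item If $d(X)\leq h\leq\kappa(\eps)$, then posteriors are monotone.
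\item If $d(X)>h$, then posteriors are not monotone for some noise with $\kappa\geq h$.
\item If $\kappa(\eps)<h$, then posteriors are not monotone for some prior with $d=h$ and some noise less dispersed than $\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Fix $w$ and $z_1<z_2$. Let $\beta:=\sup_{x<w}\ell'(x)$ and $\alpha:=\sup_{y>w}[-\ell'(y)]$. Both are positive, and $\alpha+\beta\leq h$. Define
\[
B(z):=\E[f_X(z-\eps);z-\eps\leq w],\qquad A(z):=\E[f_X(z-\eps);z-\eps\geq w].
\]
The function $e^{-\beta x}f_X(x)$ is continuous and decreasing on $(-\infty,w]$. So there is a measure $\mu$ on $(-\infty,w]$ such that $e^{-\beta x}f_X(x)=\mu([x,w])$ for $x\leq w$. By Fubini's theorem,
\[
B(z)=e^{\beta z}\int K_\beta(z-y)\,\mu(dy).
\]
Applying Lemma~\ref{lem:decay} for each $y\leq w$, and using $G(z-y)\geq G(z-w)$,
\[
B(z_2)\leq B(z_1)\exp\int_{z_1}^{z_2}\big[\beta-hG(z-w)\big]dz.
\]
The same inequality for $(-X,-\eps)$, the level $-w$ and the signals $-z_2<-z_1$ reads
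\[
A(z_1)\leq A(z_2)\exp\int_{z_1}^{z_2}\big[\alpha-h+hG(z-w)\big]dz.
\]
Multiplying the two gives $B(z_2)A(z_1)\leq B(z_1)A(z_2)$. If neither posterior has an atom at $w$, then this is equivalent to $F_{X|Z}(w|z_2)\leq F_{X|Z}(w|z_1)$. Right continuity extends the inequality to every $w$.

(ii) Take $x<y$ with $\ell'(x)-\ell'(y)>h$ and let $D=y-x$. For $q\in(0,e^{-hD})$, let the noise have support $[0,D]$ and $G(t)=qe^{ht}$ on $[0,D)$. Then $\kappa\geq h$. For $z\in(y,y+D)$, as $q\to0$,
\[
\frac1q\cdot\frac{\Pr(X>y|z)}{\Pr(X\leq y|z)}\ \longrightarrow\ R(z):=\frac{f_X(z)+\int_0^{z-y}f_X(z-t)he^{ht}dt}{f_X(z-D)}.
\]
The function $R$ is continuous on $[y,y+D)$, and the right derivative of $\ln R$ at $y$ is $\ell'(y)+h-\ell'(x)<0$. Hence $R(z_1)>R(z_2)$ for some $y<z_1<z_2<y+D$. For small $q$, the posterior odds are ranked in the same way.

(iii) Translate $\eps$ so that $q:=G(0)\in(0,1)$ and $g(0)<hq(1-q)$. Let $f_X(x)=\frac h4e^{-h|x|/2}$, which has $d=h$, and use the less dispersed noise $\eps':=\max\{-\delta,\min\{\eps,\delta\}\}$. The posterior odds of $X>0$ are
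\[
e^{-hz}\,\frac{\E[e^{h\eps'/2};\eps'<z]}{\E[e^{-h\eps'/2};\eps'\geq z]}.
\]
Their logarithmic derivative at $z=0$ is at most $-h+e^{h\delta/2}\frac{g(0)}{q(1-q)}$, which is negative for small $\delta>0$.
\end{proof}

For example, the noise in the proof of Theorem~1 of \cite{H} reverses a pair of posteriors for every prior with support $[0,1]$. Its pdf is at least $1/3$ on its support, so $\kappa\geq4/3$. Under a logistic or Cauchy prior with scale at least $3/2$, the same noise gives monotone posteriors at all signals.

Call a prior \emph{regular} if its pdf is positive, continuous, increasing on $(-\infty,-M]$ and decreasing on $[M,\infty)$ for some $M$. Normal, logistic and Student priors are regular, as are finite mixtures of them. The next theorem shows that Theorem~\ref{thm:signal}(i) already reaches every noise that any regular prior can accommodate.

\begin{thm}
\label{thm:cheeger}
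For a nonconstant noise $\eps$, posteriors are monotone under some regular prior if and only if $\kappa(\eps)>0$. In that case, they are monotone under every logistic prior with scale at least $2/\kappa(\eps)$.
\end{thm}
\begin{proof}
If $\kappa(\eps)>0$, then Theorem~\ref{thm:signal}(i) applies to the logistic priors.

Suppose that posteriors are monotone under a regular prior, but $\kappa(\eps)=0$. There are points $t_n$ at which $G$ is differentiable, with $G(t_n)\in(0,1)$ and $\frac{g(t_n)}{G(t_n)[1-G(t_n)]}\to0$. After passing to a subsequence and possibly replacing $(X,\eps)$ by $(-X,-\eps)$, assume that $G(t_n)\geq\frac12$ for all $n$ and that $(t_n)$ is either decreasing or strictly increasing. Then $t_n\to t\in(-\infty,\infty]$ and
\[
r_n:=\frac{g(t_n)}{1-G(t_n)}\to0.
\]

\emph{Case $t=\infty$.} For $w\leq-M$, the function $\ind_{\{x\leq w\}}/f_X(x)$ is nonnegative and decreasing in $x$. Its posterior expectation $\Pr(\eps\geq z-w)/f_Z(z)$ therefore decreases in $z$. Taking $w=z-t_n$,
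\[
\frac{\Pr(\eps\geq t_n+\Delta)}{\Pr(\eps\geq t_n)}\leq\frac{f_Z(z+\Delta)}{f_Z(z)}\quad\text{for }\Delta>0\text{ and }z\leq t_n-M.
\]
Because $f_Z$ is a pdf, $f_Z(z_2)<f_Z(z_1)$ for some $z_1<z_2$. For $t_n\geq z_2+M$, divide $[z_1,z_2]$ into $N$ steps of equal length $\Delta$, multiply the $N$ inequalities and let $N\to\infty$. The result is $e^{-r_n(z_2-z_1)}\leq f_Z(z_2)/f_Z(z_1)<1$, which contradicts $r_n\to0$.

\emph{Case $t<\infty$.} Let $a_n(z):=\Pr(\eps>t_n|z)$. Monotonicity, applied to the event $X<z-t_n$, gives $\Pr(\eps>t_n+\Delta|z+\Delta)\leq a_n(z)$. Fix any $z_1<z_2$ and let $C:=\sup f_X/\min_{[z_1,z_2]}f_Z$. For $z_1\leq z<z+\Delta\leq z_2$,
\[
a_n(z+\Delta)-a_n(z)\leq\Pr(t_n<\eps\leq t_n+\Delta|z+\Delta)\leq C[G(t_n+\Delta)-G(t_n)].
\]
Summing over $N$ equal steps and letting $N\to\infty$ yields $a_n(z_2)-a_n(z_1)\leq C(z_2-z_1)g(t_n)$.
Let $\eps_n$ be distributed as $\eps$ conditional on $\eps>t_n$, and let $p_n(z):=\E[f_X(z-\eps_n)]$. Then $a_n=[1-G(t_n)]p_n/f_Z$, so
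\begin{align}
\label{ratio}
\frac{p_n(z_2)}{f_Z(z_2)}-\frac{p_n(z_1)}{f_Z(z_1)}\leq C(z_2-z_1)r_n.
\end{align}

The $\eps_n$ converge in distribution to some $\eps^*$, taken independent of $X$. If $(t_n)$ decreases, then $\eps^*$ is $\eps$ conditional on $\eps>t$, and $\Pr(\eps\leq t)\geq\frac12$. If $(t_n)$ strictly increases, then $\eps^*$ is $\eps$ conditional on $\eps\geq t$ (the constant $t$ if this event is null), and $\Pr(\eps<t)\geq\frac12$. Either way, $\eps^*$ FOSDs $\eps$ and has a different distribution, so $\E[\arctan(X+\eps^*)]>\E[\arctan Z]$.
On the other hand, $p_n$ converges pointwise to the pdf $p^*$ of $X+\eps^*$, because $f_X$ is bounded and continuous. By~(\ref{ratio}), $p^*/f_Z$ is decreasing. Hence $Z$ FOSDs $X+\eps^*$, a contradiction.
\end{proof}

Replacing $G(1-G)$ by $\min\{G,1-G\}$ in the definition of $\kappa$ gives the Cheeger constant of the noise \citep{BH}, and changes the value by a factor of at most two. Thus Cheeger's inequality plays the role for \emph{some} regular prior that log-concavity plays for \emph{every} prior.
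Some restriction on the prior is needed in Theorem~\ref{thm:cheeger}: if $X$ and $\eps$ are both uniform on $\{0,1\}$, then posteriors are monotone over the possible signals although $\kappa(\eps)=0$. Section~\ref{sec:universal} drops the restriction for the usual symmetric noise distributions.

\section{Priors with an exponential or normal component}
\label{sec:exp}

The necessity part of Theorem~\ref{thm:main} allows the noise to be contracted. This section gives exact conditions for one given noise.

As \cite{H} observed, conditioning on a cutoff is conditioning on a realization, with the survival function of the noise in place of its pdf. Both can therefore be handled at once. Let $\psi(t)$ be either $\Pr(\eps\geq t)$ or, if it exists, a bounded pdf of $\eps$. Say that $X$ is \emph{$\psi$-monotone} if the distribution proportional to $\psi(z-x)dF_X(x)$ increases in $z$ in the FOSD order, over those $z$ for which it is defined. For the two choices of $\psi$, this means unbiased screening and monotone posteriors, respectively.

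\begin{thm}
\label{thm:transfer}
Let $W$ be unbounded above and have a log-concave pdf $f_W$. If $W$ is $\psi$-monotone, then $p(z):=\E[\psi(z-W)]$ is log-concave, and $Y+W$ is $\psi$-monotone for every $Y$ independent of $W$.
\end{thm}
\begin{proof}
The function $p$ is continuous. The support of $W$ is an interval unbounded above, so $p(z)>0$ implies $p>0$ on $[z,\infty)$. If $p(z)>0$ and $\delta>0$, then
\[
\frac{p(z-\delta)}{p(z)}=\int_{\{f_W>0\}}\frac{f_W(x-\delta)}{f_W(x)}\cdot\frac{\psi(z-x)f_W(x)}{p(z)}dx.
\]
The first factor in the integral increases in $x$ by log-concavity. By $\psi$-monotonicity, the integral increases in $z$. Thus $p(z-\delta)p(z+\delta)\leq p(z)^2$ for all $z$, and $p$ is log-concave.

Let $X=Y+W$, and write $\E_z$ for the expectation after the joint distribution of $(X,Y)$ is reweighted by $\psi(z-X)$ and normalized. The reweighted distribution of $Y$ is proportional to $p(z-y)dF_Y(y)$. As $p$ is log-concave, it increases in $z$ in the likelihood ratio order, hence in the FOSD order.
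For bounded increasing $u$, let $m(y,z):=\E_z[u(X)|Y=y]$, defined when $p(z-y)>0$. It is an expectation under the pdf proportional to $f_W(x-y)\psi(z-x)$. It increases in $y$ because $f_W$ is log-concave, and in $z$ because $W$ is $\psi$-monotone. For $z_1<z_2$, the value $m(y,z_2)$ is defined whenever $m(y,z_1)$ is, and
\begin{align}
\label{chain}
\E_{z_1}[u(X)]=\E_{z_1}[m(Y,z_1)]\leq\E_{z_1}[m(Y,z_2)]\leq\E_{z_2}[m(Y,z_2)]=\E_{z_2}[u(X)].
\end{align}
Therefore $X$ is $\psi$-monotone.
\end{proof}

In the following corollary, $W$, $Y$ and $\eps$ are independent.

\begin{cor}
\label{cor:exp}
Let $W$ be exponential with rate $h$, and let $\mathcal P_h$ be the set of priors that have a pdf with $e^{hx}f_X(x)$ increasing.
\begin{enumerate}[(i)]
\item Screening is unbiased under every prior in $\mathcal P_h$ iff it is unbiased for $X=W$ iff $W+\eps$ has an increasing hazard rate.
\item If $\eps$ has a bounded pdf, then posteriors are monotone under every prior in $\mathcal P_h$ iff they are monotone for $X=W$ iff $W+\eps$ has a log-concave pdf.
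\item Let $W$ instead be normal with variance $\sigma^2>0$. Then $\E[X|Z\geq b]$ increases in $b$ for every $X=Y+W$ with $Y$ integrable iff $W+\eps$ has an increasing hazard rate.
\end{enumerate}
\end{cor}
\begin{proof}
For exponential $W$, the pdf of $Y+W$ is $he^{-hx}\E[e^{hY};Y\leq x]$, so its distribution is in $\mathcal P_h$. Conversely, each member of $\mathcal P_h$ is obtained by taking $dF_Y(y)=h^{-1}e^{-hy}\,d[e^{hy}f_X(y)]$.
By memorylessness, the updated probability of $W>w$ equals $e^{-hw}p(z-w)/p(z)$ for $w\geq0$. It increases in $z$ if $p$ is log-concave. Together with Theorem~\ref{thm:transfer}, this proves (i) and (ii), in which $p$ is the survival function and the pdf of $W+\eps$, respectively.

In (iii), w.l.o.g.\ $\E[W]=0$. Then $\E[W;W\geq s]=\sigma^2f_W(s)$, so $\E[W|W+\eps\geq b]$ equals $\sigma^2$ times the hazard rate $r(b)$ of $W+\eps$. This is the cutoff form of Tweedie's formula \citep{Efron11}, and taking $Y=0$ proves necessity. If $r$ increases, then $p$ is log-concave. For $u(x)=x$, the function $m(y,b)=y+\sigma^2r(b-y)$ increases in $b$, and it increases in $y$ as before. So~(\ref{chain}) holds.
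\end{proof}

The set $\mathcal P_h$ consists of the priors whose log-density never falls faster than at rate $h$. It grows with $h$, and the classical conditions on $\eps$ alone correspond to the limit $W=0$.

\section{Noise that no prior can offset}
\label{sec:universal}

Theorem~1 of \cite{H} finds one noise for all priors with a given bounded support. The two theorems below put no restriction on the support.
The first concerns signal realizations and covers Student and Cauchy noise. Its bounded case is the return of the posterior to the prior known from \cite{Dawid}.

\begin{thm}
\label{thm:student}
Let $\eps$ have a bounded, positive and continuous pdf $g$ such that $g(t+\Delta)/g(t)\to1$ as $t\to\pm\infty$, uniformly for $\Delta$ in bounded sets. Then posteriors are not monotone for any nonconstant $X$.
\end{thm}
\begin{proof}
The posterior is $g(z-x)dF_X(x)/f_Z(z)$. Suppose it is monotone.
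If $X$ is unbounded below, then for $z_1<z_2$,
\[
1\geq\lim_{w\to-\infty}\frac{F_{X|Z}(w|z_2)}{F_{X|Z}(w|z_1)}=\frac{f_Z(z_1)}{f_Z(z_2)}.
\]
So $f_Z$ is increasing on $\mathbb R$, which is impossible for a pdf. The case of $X$ unbounded above is symmetric.
If $X$ is bounded, then the posterior converges to the prior both as $z\to\infty$ and as $z\to-\infty$. Being monotone, it equals the prior at every $z$. Then the distribution of $x+\eps$ is the same for $F_X$-almost all $x$, so $X$ is constant.
\end{proof}

Consider a symmetric noise with a positive, continuously differentiable pdf, for which $-g'(t)/g(t)$ has a limit $\lambda\in[0,\infty]$ as $t\to\infty$. If $\lambda>0$, then $\kappa>0$. If $\lambda=0$, then $\kappa=0$ and Theorem~\ref{thm:student} applies. For such noise, Theorem~\ref{thm:cheeger} therefore holds with ``nondegenerate'' in place of ``regular''.

The second theorem concerns the original statement of LL about conditional expectations. Student noise with a finite mean does not suffice for it, as the last part of the theorem shows.

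\begin{thm}
\label{thm:universal}
There exists a noise $\eps$ with a bounded pdf such that every nonconstant integrable $X$ has cutoffs $b<b'$ with $\E[X|X+\eps\geq b]>\E[X|X+\eps\geq b']$. No integrable noise has this property.
\end{thm}
\begin{proof}
A constant noise creates no bias. If $\eps$ is nonconstant and integrable, then let $X$ be an independent copy of it. By symmetry, $\E[X|Z\geq b]=\frac12\E[Z|Z\geq b]$, which increases in $b$.

For the construction, let $q_0=1$, $q_{k+1}=q_k^2/2$ and $t_k=q_k^{-3}$, so that $t_{k+1}\geq8t_k$. For $k\geq0$, let $\eps$ be uniform on $[t_k-1,t_k]$ with probability $q_k-q_{k+1}\geq q_k/2$. Set $b_k:=t_k/2$. For $k\geq1$, the event $\eps>t_{k-1}$ has probability $q_k$, and
\begin{align}
\label{split}
b_k-\eps\geq t_k/4\ \text{ if }\eps\leq t_{k-1},\qquad b_k-\eps\leq-t_k/4\ \text{ if }\eps>t_{k-1}.
\end{align}

W.l.o.g.\ $\E[X]=0$. Define
\[
m(b):=\E[X|Z\geq b],\qquad\Phi(s):=\E[X;X\geq s],\qquad\eta_k:=\E[|X|;X\leq-t_k/4].
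\]
Then $\eta_k$ decreases to $0$. The function $\Phi$ is nonnegative, and is positive strictly between the bounds of the support of $X$. Since $\E[X;Z\geq b]=\E[\Phi(b-\eps)]$, the function $m$ is nonnegative and is positive somewhere. Suppose $m$ is increasing. A contradiction follows once $m(b_k)\to0$ is shown.

By~(\ref{split}), $\Pr(Z\geq b_k)\geq q_k\Pr(X\geq-t_k/4)\geq q_k/2$ for large $k$. Hence for large $k$,
\[
m(b_{k+1})\leq\frac{2\E|X|}{q_{k+1}}=4\E|X|\,q_kt_k\leq\frac{t_k}{16}.
\]
Let $A_k:=\{9t_k/8\leq Z<b_{k+1}\}$. The inequality $m(9t_k/8)\leq m(b_{k+1})$ is equivalent to
\begin{align}
\label{marginal}
\E[X-m(b_{k+1});A_k]\leq0.
\end{align}
On $A_k\cap\{\eps\leq t_k\}$, $X\geq t_k/8$, so $X-m(b_{k+1})\geq X/2>0$. This event contains the event that $\eps\in[t_k-1,t_k]$ and $X\in[t_k/4,t_{k+1}/4)$.
On $A_k\cap\{\eps>t_k\}$, (\ref{split}) gives $X\leq-t_{k+1}/4$, so $m(b_{k+1})-X\leq2|X|$. Thus~(\ref{marginal}) and independence imply
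\[
\frac{q_k}{4}\,\E[X;\,t_k/4\leq X<t_{k+1}/4]\leq2q_{k+1}\eta_{k+1}\leq q_k^2\eta_k.
\]
Dividing by $q_k/4$ and summing over the indices from $k$ onward,
\[
\Phi(t_k/4)\leq4\sum_{j\geq k}q_j\eta_j\leq8q_k\eta_k.
\]
Now $\Phi(s)\leq\Phi(t_k/4)$ for $s\geq t_k/4$, and $\Phi(s)=-\E[X;X<s]\leq\eta_k$ for $s\leq-t_k/4$. By~(\ref{split}), $\E[\Phi(b_k-\eps)]\leq9q_k\eta_k$. Therefore $m(b_k)\leq18\eta_k\to0$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

An editor, a lender or an admissions office can rarely verify that its errors are log-concave. It may still be able to bound their dispersion from above, and the dispersion of the candidates from below. When the errors are additive and independent of quality, Theorem~\ref{thm:main} says exactly which such bounds guarantee that a higher bar yields a better pool.
If quality is exponential or Pareto and the noise has $\kappa>0$, then scaling the noise by any factor up to $\kappa/\rho$ removes the bias at every cutoff. By Corollary~\ref{cor:stages}, a larger applicant pool then cannot hurt either, which rules out the downturn in best-of-$n$ selection studied by \cite{Gui}.
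If quality is bounded, as in LL and CH, or normal, then no bound on dispersion short of a noiseless signal gives this guarantee.

The results also bear on the tax evasion application of \cite{H}. Suppose true income is Pareto and the declared fraction is positive and independent of it, so that log income is an exponential variable observed with additive noise. By Corollary~\ref{cor:exp}(i), raising a threshold on declared income always selects FOSD-richer taxpayers iff the log of the share declaring at least $y$ is concave in $\ln y$. Under these assumptions, the bias can be detected from the declarations alone.

Two questions are left unresolved. One is the counterpart of Theorem~\ref{thm:main} when only the conditional mean is required to be monotone. The other is which noises admit monotone posteriors when neither the prior nor the noise is restricted.

\end{document}
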